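# A Short Proof of the Cost Update Theorem for Interior Point Alternating Minimizations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Interior Point, Alternating Minimization, Central Path, Cost Perturbation

## Abstract

The alternating minimization method of Szymanski and Lemmon changes the cost vector of a linear program while following its central path. Their main theorem bounds how far the cost may move if the current point is to stay near the path. This paper reads the nearness measure as the distance to a subspace that does not depend on the cost. The theorem then follows in two sentences, with its original constant and for any constraint matrix. The same inequality controls the increase of the path parameter. Together with an identity of Roos and Vial, reproved here, it gives a self-contained analysis of the method with full Newton steps. One step per iteration suffices. In $n$ variables, $O(\sqrt n\,L)$ iterations give a point that is nearly optimal *for the current cost vector*, where $L$ is the logarithm of the required reduction in the gap. A separate claim of the original report, convergence to a local optimum of the non-linear problem, is shown to be false.

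## 1 Introduction

Many design problems have an objective that is linear in one group of variables and non-linear in another. A natural strategy treats the linear group by an interior point method and revises the other group between steps. Each revision changes the cost vector of the linear program, and so displaces the path being followed.

Szymanski and Lemmon [1] proposed such a method for supervisory control. Their Theorem 5.2, which they designate as their main result, gives a safe size for the revision. Its proof subtracts two projected gradients, expands the difference by linearity, and removes first the projection and then the scaling matrix. The estimates for the rest of the iteration are quoted from Gonzaga [2]. Later versions of the method address the training of networks [3, 4]. Their proofs are not examined here, and all comparisons below refer to [1].

Short analyses exist for a fixed cost vector. The closest is that of Roos and Vial [5], to whom this paper owes the least squares form of the nearness measure, Lemma 5.1 and the gap estimate. Mehlhorn and Saxena [6] and Lee and Vempala [7] give elementary treatments of a primal-dual step, which differs from the step in [1].

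Changes of cost have also been studied. In the theory of self-concordant barriers [8], nearness is a norm of the gradient, and inequality (6) below corresponds to the triangle inequality for that norm. Absorbing a change of data into the dual slack is familiar from warm starts [9]. None of these ingredients is claimed as new.

This paper arranges the analysis around two facts. Moving the cost raises the nearness measure by at most the scaled length of the move. A Newton step from a point near the path reduces the measure to at most its square. The first fact contains the main theorem of [1], and the increase of the path parameter is a second application of it. The original proof is already elementary, and both proofs ultimately rest on the triangle inequality, so the saving on that theorem alone is modest. The larger saving is in the whole argument, which quotes no interior point lemma and uses neither strong duality nor the existence of the central path.

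Section 2 states the control problem, Section 3 describes the nearness measure, and Section 4 gives the algorithm. Section 5 contains the proofs. Section 6 shows that the main bound is sharp and refutes the local optimality claim [1, Theorem 5.5]. Section 7 reviews what has been established.

## 2 Control Formulation

A controller receives one of $M$ inputs. Input $z$ has probability $p_z$ and calls for the command $r_z\in\mathbb R^d$. The controller stores $K$ commands $\theta_1,\dots,\theta_K\in\mathbb R^d$, one for each agent, and answers $z$ with $\theta_k$ with probability $x_{kz}$. The design problem is

$$
\begin{array}{ll}
\text{Minimize} & D(\mathbf x,\theta)=\sum_{k,z}p_z\,x_{kz}\,\|\theta_k-r_z\|^2\\
\text{Subject to:} & \sum_k x_{kz}=1\ \text{ for each } z,\qquad \mathbf x\ge 0 .
\end{array}\tag{1}
$$

For fixed $\theta$ this is a linear program in $n=KM$ variables. Its costs are $c_{kz}(\theta)=p_z\|\theta_k-r_z\|^2$ and its constraint matrix is $A=[I_M\ \cdots\ I_M]$. For a fixed policy $\mathbf x>0$, completing the square shows that the best commands are the weighted means

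$$
\theta_k^*=\frac{\sum_z p_zx_{kz}r_z}{\sum_z p_zx_{kz}} .\tag{2}
$$

The method alternates between improving $\mathbf x$ and moving the cost vector toward the target $\mathbf c^*=\mathbf c(\theta^*)$.

## 3 Interior Points

Consider the minimization of $\mathbf c^T\mathbf x$ subject to $A\mathbf x=\mathbf b$ and $\mathbf x\ge0$, where $A$ is any real matrix with $n$ columns. A feasible point is *interior* if $\mathbf x>0$. Write $X=\operatorname{diag}(\mathbf x)$, $Q_{\max}=\max_i x_i$ and $\mathbf e=(1,\dots,1)^T$. Norms are Euclidean.

Path following methods work with the function $\alpha\mathbf c^T\mathbf x-\sum_i\log x_i$ for increasing $\alpha>0$. The parameter and the cost enter only through $\mathbf w=\alpha\mathbf c$. Let $P_{AX}$ be the orthogonal projection onto the null space of $AX$. The projected gradient, the *nearness measure* and the Scaling Steepest Descent (SSD) step are

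$$
\mathbf h=P_{AX}(X\mathbf w-\mathbf e),\qquad \delta(\mathbf x,\mathbf w)=\|\mathbf h\|,\qquad \mathbf x^+=\mathbf x-X\mathbf h .\tag{3}
$$

Thus $\delta(\mathbf x,\alpha\mathbf c)$ is the quantity written $\delta(\mathbf x,\alpha,\mathbf c)$ in [1]. An SSD step always means the full Newton step in (3).

The orthogonal complement of the null space of $AX$ is $V=\operatorname{range}(XA^T)$. Hence $\mathbf h$ is $X\mathbf w-\mathbf e$ minus its nearest point in $V$. Write $\mathbf s\sim\mathbf w$ when $\mathbf w-\mathbf s\in\operatorname{range}(A^T)$. Then

$$
\delta(\mathbf x,\mathbf w)=\operatorname{dist}(X\mathbf w-\mathbf e,\,V)=\min_{\mathbf s\sim\mathbf w}\|X\mathbf s-\mathbf e\| .\tag{4}
$$

The minimizer will be called the *slack*. It satisfies $X\mathbf s-\mathbf e=\mathbf h$. By (4), equivalent cost vectors have the same nearness measure.

## 4 Modified Interior Point Algorithm

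The cost update replaces $\mathbf c$ by $(1-\gamma)\mathbf c+\gamma\mathbf c^*$. The rule of [1] for its size is

$$
0\le\gamma\le\frac{\delta_2-\delta_1}{\alpha\,Q_{\max}\,\|\mathbf c^*-\mathbf c\|},\tag{5}
$$

where $\delta_1$ bounds the nearness measure before the update and $\delta_2$ is the bound wanted afterwards. The fraction is read as $+\infty$ when $\mathbf c^*=\mathbf c$.

Fix a tolerance $\epsilon>0$, a number $j\ge1$ of SSD steps, and a growth factor $t=1+\tau/\sqrt n$ with $0<\tau\le0.1$. Put $\Delta^{(m)}=(n+\sqrt n/2)/\alpha^{(m)}$.

**Algorithm 4.1 (after [1])**

*Initialize.* Take an interior $\mathbf x^{(0)}$, a cost $\mathbf c^{(0)}$ and $\alpha^{(0)}>0$ with $\delta(\mathbf x^{(0)},\alpha^{(0)}\mathbf c^{(0)})\le1/2$. Set $m=0$.

**repeat**

1. Set $\alpha^{(m+1)}=t\alpha^{(m)}$.
2. Obtain $\mathbf x^{(m+1)}$ from $\mathbf x^{(m)}$ by $j$ SSD steps with $\mathbf w=\alpha^{(m+1)}\mathbf c^{(m)}$. Choose $\delta_1$ with $\delta(\mathbf x^{(m+1)},\mathbf w)\le\delta_1<1/2$.
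3. Compute a target $\mathbf c^*$. Choose $\gamma\le1$ satisfying (5) at $\mathbf x^{(m+1)},\alpha^{(m+1)},\mathbf c^{(m)}$, with $\delta_2=1/2$.
4. Set $\mathbf c^{(m+1)}=(1-\gamma)\mathbf c^{(m)}+\gamma\mathbf c^*$ and increase $m$ by one.

**until** $\Delta^{(m)}<\epsilon$.

For problem (1), the start is $\mathbf x^{(0)}=\mathbf e/K$ and $\mathbf c^{(0)}=\mathbf c(\theta^{(0)})$, and the target comes from (2) at $\mathbf x^{(m+1)}$. In general the target may be any vector. The version in [1] writes $t=1/\beta$ and takes $j\ge2$.

**Remark:** A mixture of vectors of the form $\mathbf c(\theta)$ need not have that form. The algorithm is therefore stated in terms of the cost vector itself.

## 5 Convergence

The theorems of this section carry the numbers of their counterparts in [1]. The first supplies a starting point.

**Theorem 5.1** *In problem (1), $\delta(\mathbf e/K,\alpha\mathbf c)\le\alpha\|\mathbf c\|/K$. Hence every sufficiently small $\alpha^{(0)}>0$ is admissible.*

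**Proof:** Here $\mathbf e\in\operatorname{range}(A^T)$, so $\mathbf s=\alpha\mathbf c+K\mathbf e$ may be used in (4). $\square$

The effect of an SSD step is found by testing the new point against the old slack.

**Lemma 5.1 (Roos and Vial [5])** *If $\mathbf x$ is interior and $\delta(\mathbf x,\mathbf w)<1$, then $\mathbf x^+$ is interior and $\delta(\mathbf x^+,\mathbf w)\le\delta(\mathbf x,\mathbf w)^2$.*

**Proof:** Since $AX\mathbf h=0$ and $|h_i|<1$, the point with coordinates $x_i^+=x_i(1-h_i)$ is interior. The slack at $\mathbf x$ satisfies $x_is_i=1+h_i$, so $x_i^+s_i-1=-h_i^2$. By (4), $\delta(\mathbf x^+,\mathbf w)\le(\sum_ih_i^4)^{1/2}\le\|\mathbf h\|^2$. $\square$

The main theorem comes next. It depends only on (4). Its second assertion, with $\delta_2=1/2$, is Theorem 5.2 of [1].

**Theorem 5.2** *For every $\mathbf x>0$ and all $\mathbf w,\mathbf w'\in\mathbb R^n$,*

$$
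\delta(\mathbf x,\mathbf w')\le\delta(\mathbf x,\mathbf w)+\|X(\mathbf w'-\mathbf w)\| .\tag{6}
$$

*In particular, let $\alpha>0$ and $\delta(\mathbf x,\alpha\mathbf c)\le\delta_1<\delta_2$. If $\mathbf c'=(1-\gamma)\mathbf c+\gamma\mathbf c^*$ with $\gamma$ as in (5), then $\delta(\mathbf x,\alpha\mathbf c')\le\delta_2$.*

**Proof:** Replacing $\mathbf w$ by $\mathbf w'$ moves the point $X\mathbf w-\mathbf e$ by $X(\mathbf w'-\mathbf w)$, so its distance to the fixed set $V$ grows by at most the length of that vector. For the cost update this length is $\alpha\gamma\|X(\mathbf c^*-\mathbf c)\|\le\alpha\gamma Q_{\max}\|\mathbf c^*-\mathbf c\|\le\delta_2-\delta_1$. $\square$

**Remark:** These two sentences use neither the linearity of a projection nor a bound on its norm. They remain valid if nearness is defined as the distance to any fixed nonempty set, with all lengths measured in any $\ell_p$ norm.

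Raising $\alpha$ is one more way of moving $\mathbf w$. Inequality (6) therefore controls both the beginning and the end of an iteration.

**Theorem 5.3** *Suppose that $\mathbf x^{(m)}$ is interior and $\delta(\mathbf x^{(m)},\alpha^{(m)}\mathbf c^{(m)})\le1/2$. For any $j\ge1$ and any target, the next iteration of Algorithm 4.1 is well defined, $\mathbf x^{(m+1)}$ is interior, and $\delta(\mathbf x^{(m+1)},\alpha^{(m+1)}\mathbf c^{(m+1)})\le1/2$.*

**Proof:** Let $\mathbf s$ be the slack for $\mathbf x=\mathbf x^{(m)}$ and $\mathbf w=\alpha^{(m)}\mathbf c^{(m)}$. Then $\|X\mathbf s\|=\|\mathbf e+\mathbf h\|\le\sqrt n+1/2$. Since $t\mathbf s\sim t\mathbf w$, inequality (6) gives

$$
\delta(\mathbf x,t\mathbf w)=\delta(\mathbf x,t\mathbf s)\le\delta(\mathbf x,\mathbf s)+(t-1)\|X\mathbf s\|\le\frac12+\frac{0.1}{\sqrt n}\Big(\sqrt n+\frac12\Big)\le0.65 .
$$

By Lemma 5.1, the SSD steps keep the point interior and bring the measure to at most $0.65^{2^j}\le0.4225<1/2$. A valid $\delta_1$ therefore exists, and Theorem 5.2 finishes the proof. $\square$

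In particular, the values $j=2$ and $\delta_1=0.7^4$ used in [1] are allowed. Nearness now yields the accuracy and the running time.

**Theorem 5.4** *Every iterate of Algorithm 4.1 satisfies*

$$
(\mathbf c^{(m)})^T(\mathbf x^{(m)}-\mathbf y)\le\Delta^{(m)}\qquad\text{for all feasible }\mathbf y.\tag{7}
$$

*The algorithm stops within $1+(1.1/\tau)\sqrt n\,L$ iterations, where $L=\max\{1,\ln(\Delta^{(0)}/\epsilon)\}$. If $j$ and $\tau$ are fixed, $A$ has at most $n$ rows, and each target costs $O(n^3)$ real arithmetic operations, then the total cost is $O(n^{3.5}L)$ operations, square roots included.*

**Proof:** Drop the superscripts. Theorem 5.3 gives $\|\mathbf h\|\le1/2$, so the slack $\mathbf s=X^{-1}(\mathbf e+\mathbf h)$ is positive. Since $\mathbf s\sim\alpha\mathbf c$ and $A(\mathbf x-\mathbf y)=0$,

$$
\alpha\mathbf c^T(\mathbf x-\mathbf y)=\mathbf s^T(\mathbf x-\mathbf y)\le\mathbf s^T\mathbf x=n+\mathbf e^T\mathbf h\le n+\sqrt n/2 .
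$$

This is (7). The iteration count follows from $\Delta^{(m)}=t^{-m}\Delta^{(0)}$ and $\ln t\ge(t-1)/t\ge\tau/(1.1\sqrt n)$. Each SSD step is one least squares problem, which takes $O(n^3)$ operations. $\square$

These are the rates of [1], with the accuracy factor $L$ displayed as in [3]. The last theorem describes the limit. It is weaker than Theorem 5.5 of [1], which the next section refutes.

**Theorem 5.5** *Run Algorithm 4.1 on problem (1) without the stopping test. Then*

$$
\sum_{m\ge0}\|\mathbf c^{(m+1)}-\mathbf c^{(m)}\|\le\frac{K}{2(t-1)\alpha^{(0)}} .\tag{8}
$$

*The costs converge to a vector $\mathbf c^\infty$, and every limit point of $\{\mathbf x^{(m)}\}$ minimizes $(\mathbf c^\infty)^T\mathbf x$ over the feasible policies.*

**Proof:** Every policy has $Q_{\max}\ge1/K$, so (5) gives $\|\mathbf c^{(m+1)}-\mathbf c^{(m)}\|\le K/(2\alpha^{(0)}t^{m+1})$. Summing proves (8) and the convergence of the costs. For the last assertion, pass to the limit in (7) along a convergent subsequence. $\square$

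## 6 Examples

The first example shows that (5) cannot be relaxed for general cost vectors. Take $A=[1\ \ 1]$ and $\mathbf x=(1/2,1/2)^T$, so that $\delta(\mathbf x,\mathbf w)=|w_1-w_2|/(2\sqrt2)$. Let $\mathbf c=(a,-a)^T$ and $\mathbf c^*=(a',-a')^T$ with $0\le a<a'$. For every $\gamma\ge0$,

$$
\delta(\mathbf x,\alpha\mathbf c')=\frac{\alpha\,(a+\gamma(a'-a))}{\sqrt2}=\delta(\mathbf x,\alpha\mathbf c)+\alpha\gamma Q_{\max}\|\mathbf c^*-\mathbf c\| .
$$

With $\delta_1=\delta(\mathbf x,\alpha\mathbf c)$, any $\gamma$ above the bound in (5) therefore takes the measure above $\delta_2$.

The second example concerns the assertion in [1, Theorem 5.5] that the policies converge to a locally optimal solution. By (8), the cost vector can travel only a bounded distance, so it may never recover from a poor start.

**Theorem 6.1** *In problem (1), let $K=2$, $M=3$, $d=1$, $p_z=1/3$ and $(r_1,r_2,r_3)=(-1,1,7)$. Run Algorithm 4.1 without the stopping test, with $\theta^{(0)}=(-2000,2000)$, $\alpha^{(0)}=1/14000$ and $\tau=0.1$. For every $j\ge1$ and all permitted choices of $\delta_1$ and $\gamma$, the policies converge to some $\mathbf x^\infty$. There is no $\theta$ for which $(\mathbf x^\infty,\theta)$ is a local minimizer of (1).*

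**Proof:** Initially $c^{(0)}_{1z}-c^{(0)}_{2z}=8000r_z/3$. Applying the formula for $\delta$ from the first example to each input and adding squares gives

$$
\delta(\mathbf e/2,\alpha^{(0)}\mathbf c^{(0)})=\frac{1}{14000}\cdot\frac{8000}{3}\cdot\frac{\sqrt{51}}{2\sqrt2}=\frac{\sqrt{102}}{21}<\frac12 .
$$

The start is therefore admissible.

The means (2) lie in $[-1,7]$, so every target has entries in $[0,22]$. By induction,

$$
\mathbf c^{(m)}=(1-\Gamma_m)\mathbf c^{(0)}+\Gamma_m\bar{\mathbf c}^{(m)},
$$

where $\Gamma_m\in[0,1]$ and $\bar{\mathbf c}^{(m)}$ has entries in $[0,22]$. Since $c^{(0)}_{11}=1999^2/3>10^6+22$, inequality (8) gives

$$
10^6\,\Gamma_m\le\|\mathbf c^{(m)}-\mathbf c^{(0)}\|\le140000\sqrt6<350000 .
$$

Thus $\Gamma_m<1/2$. It follows that $c^{(m)}_{1z}-c^{(m)}_{2z}$ has the sign of $r_z$ and magnitude at least $4000/3-11$. The same holds for $\mathbf c^\infty$.

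The limiting linear program therefore has a unique solution $\mathbf x^\infty$, which sends input 1 to agent 1 and inputs 2 and 3 to agent 2. By Theorem 5.5 and compactness, $\mathbf x^{(m)}\to\mathbf x^\infty$.

Suppose that $(\mathbf x^\infty,\theta)$ were a local minimizer. The function $D(\mathbf x^\infty,\cdot)$ is a strictly convex quadratic, which forces $\theta=(-1,4)$. Transferring probability $\eta>0$ for input 2 from agent 2 to agent 1 then changes $D$ by $\eta(4-9)/3<0$. This contradicts local minimality. $\square$

## 7 Discussion

The main theorem of [1] expresses the fact that the distance from a point to a fixed set changes no faster than the point moves. This fact and the identity $(1-h)(1+h)=1-h^2$ keep the iterates near the path for any constraint matrix and any sequence of targets. The iteration and operation counts follow from that nearness.

Nearness certifies near optimality only for the current linear program. Exact alternating minimization for (1) is known to have fixed points that are not local minima [10]. The limit in Theorem 6.1 is not even such a fixed point, because (5) stops the cost from reaching its target. A guarantee of local optimality would require further assumptions or a change to the algorithm, and none is claimed here.

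## A Appendix

For the control problem, the usual exploitation of block structure removes the matrix inversion from the SSD step.

**Theorem A.1** *For problem (1), with $j$ and $\tau$ fixed, Algorithm 4.1 can be carried out in $O(d\,n^{1.5}L)$ real arithmetic operations.*

**Proof:** Here $\mathbf s\sim\mathbf w$ means that $s_{kz}=w_{kz}+\lambda_z$ for some numbers $\lambda_z$. The slack satisfies $AX(X\mathbf s-\mathbf e)=0$, that is, $\sum_kx_{kz}^2s_{kz}=1$ for each $z$. Hence

$$
\lambda_z=\frac{1-\sum_kx_{kz}^2w_{kz}}{\sum_kx_{kz}^2},\qquad x_{kz}^+=x_{kz}(2-x_{kz}s_{kz}).
$$

An SSD step thus costs $O(n)$ operations. The means (2), the target and the bound (5) cost $O(dn)$. Theorem 5.4 bounds the number of iterations by $O(\sqrt n\,L)$. $\square$
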